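# Tolerance Analysis for 0-1 Dynamic Programs

Claude

*Autonomous unpublished manuscript*

## Abstract

A tolerance limit tells how far one coefficient of an optimization problem may move before a given solution stops being optimal. For the 0-1 knapsack problem, Pisinger and Saidi found all limits at a cost of $O(\log n)$ times one run of dynamic programming, and asked whether this generalizes to other problems. We study the question for every recursion of maxima and sums in which no item can be used twice. For such a recursion with $s$ nodes and $n$ items, we find all exact profit limits in time $O(s\sqrt n\log n)$, compared with $O(sn)$ for solving the problem again for each item. If the recursion is sequential, meaning that it adds one item at a time, the time is $O(s\log n)$, even when the order of the items depends on earlier decisions. For integer profits, limits within a factor $1+\varepsilon$ take time $O(s\varepsilon^{-1}\log(\|p\|_1+2))$ in either case. We also treat the weights of an added capacity constraint.

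The algorithms count solutions instead of sharing subproblems, and we prove that sharing subproblems cannot succeed in general. For every $\varepsilon>0$ there are sequential programs of polynomial size for which any recursion of maxima and sums needs $s\,n^{1-\varepsilon}$ nodes to find the optimum without each item.

**Keywords:** Tolerance Analysis; Post-optimal Analysis; Dynamic Programming; Tropical Circuits; Lower Bounds

## 1 Introduction

An optimal solution is more useful when we know how much it depends on the data. In a 0-1 problem, the tolerance interval of a profit is determined by the best solution that takes the opposite decision on that item. One new optimization per item therefore gives all intervals, and van Hoesel and Wagelmans [9] showed that the task is in general NP-hard when the problem is. What remains to be understood is whether the $n$ intervals cost $n$ optimizations or little more than one.

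Hifi et al. [8] gave exact and approximate limits for the 0-1 knapsack problem. Pisinger and Saidi [17] found all exact limits in time $O(nc\log n)$, where $c$ is the capacity. They delete each item in turn and let the resulting dynamic programs share their tables in a binary tree. The tree relies on the freedom to process knapsack items in any order. Their paper ends by asking for a generalization to other problems solvable in pseudo-polynomial time, and suggests that dynamic programming arguments will provide it.

Half of the general problem is easy. The best solution that *contains* an item is found for all items by one backward pass, the analogue of the gradient algorithm of Baur and Strassen [2]. The difficulty is the best solution that *avoids* an item, since a recursion usually does not record what it leaves out.

With a fixed order of the items, omissions can be read from a decision diagram, as in Hadžić and Hooker [7]. In general one can pad the recursion with explicit omissions. This is called smoothing, and it costs a factor $n$ (Darwiche [3]). Shih et al. [18] reduced the factor to an inverse Ackermann function when the whole recursion follows one fixed hierarchy of the items. They also proved an inverse Ackermann lower bound for a restricted class of padding methods. Without such an order or hierarchy we know of no earlier bound below $O(sn)$.

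We give tolerance algorithms that need neither. Table 1 lists the results. In particular, the $O(\log n)$ overhead obtained for the knapsack problem holds for every sequential 0-1 program. We also prove that no recursion of maxima and sums can achieve this. The lower bound covers the tree of [17], padding followed by a backward pass, and any other rearrangement of the tables.

**Table 1:** Total cost of finding all profit limits of a 0-1 dynamic program with $s$ nodes and $n$ items. The last column is a worst-case bound for recursions of maxima and sums that compute the optimum without each item.

| Program | Earlier | Exact | Within $1+\varepsilon$ (integer profits) | Lower bound for recursions |
|---|---|---|---|---|
| Sequential | $O(sn)$ | $O(s\log n)$ | $O(s\varepsilon^{-1}\log(\lVert p\rVert_1+2))$ | $s\,n^{1-\varepsilon}$ |
| General | $O(sn)$ | $O(s\sqrt n\log n)$ | $O(s\varepsilon^{-1}\log(\lVert p\rVert_1+2))$ | $s\,n^{1-\varepsilon}$ |

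Several ingredients have counterparts elsewhere. Our candidate solutions resemble the one-arc detours used for most vital arcs [14] and for $k$ shortest paths [5]. The search among them adapts the wavelet tree descent for range quantiles [6]. The lower bound uses Nechiporuk's rectangle argument [15], a splitting argument in the style of Jerrum and Snir [10], and the polynomial designs of Nisan and Wigderson [16]. The cost of complementing a matrix in related circuit models is studied in [12, 13]. Sensitivity analysis from branch-and-bound trees is a separate line of work, recently pursued by Deza et al. [4].

Section 2 defines 0-1 dynamic programs, and Section 3 their tolerance limits. Section 4 shows that $O(s)$ solutions determine all limits. Section 5 gives the algorithms, and Section 6 the lower bound.

## 2 0-1 Dynamic Programs

Let items $1,\dots,n$ have real profits $p_1,\dots,p_n$. A *recursion* is an acyclic system of equations, one for each *node* $v$, of the forms

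$$z_v=0,\qquad z_v=p_k,\qquad z_v=z_u+z_{u'},\qquad z_v=\max\{z_u,z_{u'}\}.\tag{1}$$

Nodes of the first two kinds are *leaves*, and $u,u'$ are the *arguments* of $v$. The *size* $s$ is the number of nodes. This is the usual model of pure dynamic programming, also called a tropical circuit [11]. One node $\rho$ is the *root*. We assume that it depends on every node and that $2\le n\le s$.

A *derivation* of $v$ is a tree obtained by expanding $v$, keeping both arguments of each sum and one argument of each maximum. It *produces* the vector $x$ that counts the occurrences of the items at its leaves. By induction, $z_v$ is the largest value $p\cdot x$ of such a vector.

The recursion is a *0-1 dynamic program* if the set $\mathcal F$ of vectors produced at the root is contained in $\{0,1\}^n$. It then solves

$$z^*=\max\{p\cdot x : x\in\mathcal F\}.\tag{2}$$

The condition holds automatically if the recursion solves a 0-1 maximization problem for all nonnegative profits, as one sees by taking $p$ to be a unit vector. We identify binary vectors with sets of items.

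The program is *sequential* if every sum has a leaf as an argument. Equivalently, it is a longest path problem in an acyclic network whose arcs may carry items. An item may appear on many arcs, but at most once on any path from source to sink.

Running times count additions, subtractions and comparisons of profit values at unit cost. All algorithms are deterministic.

### 2.1 The Backward Recursion

A *context* of $v$ is a derivation of the root in which one occurrence of $v$ is left unexpanded. Any context of $v$ can be completed by any derivation of $v$. In a 0-1 program this gives the following property.

> (D) The sets produced by a context of $v$ and by a derivation of $v$ are disjoint, and their union belongs to $\mathcal F$.

Let $X_v$ be the best set for $v$ obtained by fixing a better argument at every maximum. Let $g_v$ be the largest profit of a context of $v$. Then $g_\rho=0$. For $u\ne\rho$, the value $g_u$ is the maximum, over the nodes $v$ having $u$ as an argument, of

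$$g_v\quad\text{if } z_v=\max\{z_u,z_{u'}\},\qquad g_v+z_{u'}\quad\text{if } z_v=z_u+z_{u'}.\tag{3}$$

Fix a node $v$ attaining the maximum, and put $Y_u=Y_v$ or $Y_u=Y_v\cup X_{u'}$ accordingly, starting from $Y_\rho=\emptyset$. Then $Y_u$ is produced by a best context of $u$. All values and all choices are found in time $O(s)$. The sets themselves are not written out.

## 3 Tolerance Analysis

Let $x^*$ be any optimal solution of (2). The tolerance interval $[\alpha_{p_k},\beta_{p_k}]$ consists of the values of $p_k$ for which $x^*$ remains optimal when the other profits are kept fixed. Put

$$z_k^0=\max\{p\cdot x: x\in\mathcal F,\ x_k=0\},\qquad z_k^1=\max\{p\cdot x: x\in\mathcal F,\ x_k=1\},$$

where an empty maximum is $-\infty$. Adding $\Delta$ to $p_k$ adds $\Delta$ to $z^1_k$ and leaves $z_k^0$ unchanged. Hence

$$[\alpha_{p_k},\beta_{p_k}]=\begin{cases}[\,p_k-(z^*-z_k^0),\ \infty)&\text{if }x^*_k=1,\\ (-\infty,\ p_k+(z^*-z_k^1)\,]&\text{if }x_k^*=0.\end{cases}\tag{4}$$

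The naive way to find $z_k^0$ is to set $p_k=-\infty$ and run the program again. For all items together this gives a recursion of size $O(sn)$.

## 4 Exact Tolerance Analysis

For each maximum node $v$ and each of its arguments $u$, put

$$C_{vu}=Y_v\cup X_u.$$

By (D) this is a feasible solution, and its profit is $g_v+z_u$. We call these sets, together with $X_\rho$, the *candidates*. There are at most $2s+1$ of them. Appendix A gives an example.

**Theorem 1** *In a 0-1 dynamic program, the following hold for every item $k$.*

*i) $z_k^1=p_k+\max\{g_v : v\text{ is a leaf of item }k\}$.*

*ii) $z_k^0$ is the largest profit of a candidate that does not contain $k$.*

**Proof:** A solution containing $k$ consists of a leaf of item $k$ and a context of that leaf. This proves i).

For ii), candidates are feasible, so it suffices to match every $x\in\mathcal F$ that avoids $k$ by a candidate that avoids $k$ and has at least the same profit. Say that a node *sees* $k$ if one of its derivations contains $k$. If the root does not see $k$, take $X_\rho$.

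Otherwise fix a derivation of $x$, and walk down from the root through nodes that see $k$. At a sum, some argument sees $k$, and we move to it. At a maximum, we move to the chosen argument if it sees $k$. The walk cannot reach a leaf, because $x$ would then contain $k$. So it stops at a maximum $v$ that sees $k$ and whose chosen argument $u$ does not.

We have $k\notin X_u$. Since some derivation of $v$ contains $k$, property (D) gives $k\notin Y_v$. Thus $C_{vu}$ avoids $k$. The derivation of $x$ splits into a context of $v$ and a derivation of $u$, so $p\cdot x\le g_v+z_u$. □

## 5 Faster Tolerance Analysis

Listing the items of all candidates would still take time $O(sn)$. Instead we count how many of the best candidates contain $k$. One of them avoids $k$ exactly when this count is smaller than their number. Counting is fast because all unions are disjoint.

### 5.1 Searching the Candidates

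**Lemma 1** *Consider a rooted forest whose nodes carry lists of items, with $L$ nodes and list entries in total. Let $C_1,\dots,C_m$ be sets with given values. Suppose that each $C_j$ is specified by at most $\kappa\ge1$ nodes, and that concatenating the lists on the paths from these nodes to their roots gives each item of $C_j$ once and no other item. Then in time $O((L+\kappa m+n)\log n)$ one can find, for every item, a most valuable set avoiding it, or determine that there is none.*

**Proof:** Traverse the forest depth first. On entering a node, append to an array every index $j$ for which this is one of the specifying nodes. The array has length at most $\kappa m$, and every subtree occupies an interval of it. Give item $k$ the interval of each node whose list contains $k$. The occurrences of $j$ in these intervals correspond to the occurrences of $k$ on the paths of $C_j$. Therefore:

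> (∗) Counted with multiplicity, the intervals of $k$ contain $j$ once if $k\in C_j$, and not at all otherwise.

A *subproblem* consists of a set $J$ of indices, the array restricted to $J$, and some items with their nonempty restricted intervals. We maintain that if one of these items is avoided by any set, then $J$ contains the index of a most valuable such set. Initially all indices and items are present.

If $|J|=1$, the remaining set avoids $k$ exactly when $k$ has no interval left. Otherwise use linear-time selection to split $J$ into the $\lceil |J|/2\rceil$ most valuable indices $J^+$ and the rest $J^-$. Count the entries from $J^+$ in every prefix of the array. These counts give, in constant time per interval, its endpoints in each of the two restricted arrays.

By (∗), item $k$ belongs to all sets indexed by $J^+$ exactly when its intervals contain $|J^+|$ entries from $J^+$. In that case send $k$ to $J^-$, and otherwise to $J^+$. This preserves the invariant. Subproblems without items are discarded.

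Each subproblem takes time linear in its size, so each level of the search costs $O(L+\kappa m+n)$. At level $i$ there are at most $n$ subproblems. Each has at most $\lceil m/2^i\rceil\le 2m/2^i$ indices, and by (∗) no item has more intervals than that. Level $i$ therefore also costs $O(n\kappa m/2^i)$. We use the first bound for $i\le\log_2 n$. For the remaining levels, the second bound sums to $O(\kappa m)$. □

### 5.2 Exact Profit Limits

**Theorem 2** *All values $z_k^0$ and $z_k^1$, and hence all exact profit limits, of a 0-1 dynamic program can be found in time*

*i) $O(s\log n)$ if the program is sequential;*

*ii) $O(s\sqrt n\log n)$ in general.*

**Proof:** The values $z_k^1$ take time $O(s)$ by Theorem 1. For the values $z_k^0$ we put the candidates in the form required by Lemma 1.

In Case i) we build two forests. The first has a copy of every node.

- A leaf of the program is a root of the forest, and carries its item if it has one.
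- A maximum has its fixed better argument as parent, and an empty list.
- A sum of a node $u$ and a leaf has $u$ as parent, and carries the item of that leaf, if any.

The path from $v$ to its root then lists $X_v$.

The second forest has a copy of every node that is not a leaf, and has root $\rho$. The parent of $u$ is the node $v$ chosen in (3). If $v$ is a sum, its other argument is a leaf, and $u$ carries the item of that leaf, if any. All other lists are empty. The path from $u$ to the root lists $Y_u$.

Thus $C_{vu}$ is specified by one node in each forest, and by (D) no item is repeated. The candidate $X_\rho$ needs only one node. Lemma 1 applies with $L=O(s)$, $m=O(s)$ and $\kappa=2$.

In Case ii), list the $O(s)$ sets $X_v$, $Y_v$ and $C_{vu}$ in the order of their definition. Each is empty, a singleton, a copy of an earlier set, or a disjoint union of two earlier sets. Put $\tau=\lceil\sqrt n\,\rceil$. We represent each set by pointers to disjoint *blocks* of items. One block is *short*, with fewer than $\tau$ items, and the others are *full*, with at least $\tau$ and fewer than $2\tau$ items. A set has at most $n/\tau\le\tau$ full blocks.

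To form a disjoint union, concatenate the pointers to full blocks and merge the two short blocks into a new block. If the new block has at least $\tau$ items, declare it full and use an empty short block. This takes time $O(\tau)$ and writes $O(\tau)$ items. Regard the blocks as a forest of isolated nodes. Lemma 1 applies with $L=O(s\tau)$, $m=O(s)$ and $\kappa=\tau+1$. □

**Comment:** Items outside $x^*$ have $z_k^0=z^*$ and can be left out of all lists. Hence $n$ may be replaced by $|x^*|+2$ in both bounds. The search also returns a candidate attaining each finite $z_k^0$.

### 5.3 Approximate Profit Limits

**Theorem 3** *Suppose that a 0-1 dynamic program has integer profits, and let $0<\varepsilon\le1$. In time $O(s\varepsilon^{-1}\log(\|p\|_1+2))$ one can find, for every item $k$, a subinterval of its tolerance interval that extends at least $1/(1+\varepsilon)$ times as far from $p_k$ on each side.*

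**Proof:** By (4) and Theorem 1 we need only approximate $t_k=z^*-z_k^0$ from below. This number is infinite or an integer between $0$ and $\|p\|_1$. For $\theta>0$, let $J$ be the collection of candidates of profit larger than $z^*-\theta$. Then $t_k\ge\theta$ exactly when all members of $J$ contain $k$.

This can be tested for all items in time $O(s)$. Use the list of sets from Case ii) above, ignoring empty constituents. Give the members of $J$ counter $1$ and all other sets counter $0$. Go through the list backwards, adding the counter of each set to those of its constituents. Since the unions are disjoint, the counters of the initial singletons $\{k\}$ add up to the number of members of $J$ containing $k$.

Make the test for $\theta=1,\,1+\varepsilon,\,(1+\varepsilon)^2,\dots$, ending with the first value above $\|p\|_1$. An item that fails the first test has $t_k=0$, and one that passes the last has $t_k=\infty$. For any other item, the largest value passed lies between $t_k/(1+\varepsilon)$ and $t_k$. □

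### 5.4 Weight Tolerance Limits

Pseudo-polynomial algorithms commonly arise by adding a capacity constraint to a dynamic program:

$$z^*=\max\{p\cdot x: x\in\mathcal F,\ w\cdot x\le c\}.\tag{5}$$

The weights are nonnegative integers and $c\ge1$ is an integer. Let $x^*$ be optimal for (5). The interval $[\alpha_{w_k},\beta_{w_k}]$ consists of the nonnegative integer values of $w_k$ for which $x^*$ remains feasible and optimal.

**Theorem 4** *Let $\mathcal F$ be given by a 0-1 dynamic program of size $s$. All exact profit and weight limits of (5) can be found in time $O(sc\log n)$ if the program is sequential, and in time $O(sc^2\sqrt n\log n)$ in general.*

**Proof:** Replace each node $v$ by nodes $(v,d)$, for $0\le d\le c$, representing its derivations of weight exactly $d$. Take the maximum over $d$ at the root, and remove nodes that have no derivation or are not used. The result is a 0-1 program for (5) of size $O(sc^2)$. If the original program is sequential, the new one is sequential and has size $O(sc)$. Theorem 2 gives the profit limits.

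Feasibility of $x^*$ gives $\beta_{w_k}=w_k+c-w\cdot x^*$ if $x^*_k=1$, and $\beta_{w_k}=\infty$ otherwise. Changing $w_k$ can make a better solution feasible only if that solution contains $k$. Let $d_k$ be the least weight of the other items in a set of $\mathcal F$ that contains $k$ and has profit above $z^*$, with $d_k=\infty$ if there is none. Then

$$\alpha_{w_k}=\max\{0,\ c-d_k+1\},$$

so we need $d_k$ only when $d_k\le c$.

Let $z_v(d)$ and $g_v(d)$ be the best profits of derivations and contexts of $v$ having weight at most $d$. Recursions (1) and (3), with the weight divided between the terms of each sum, give these tables in time $O(sc^2)$. Now $d_k$ is the least $d$ such that $g_v(d)+p_k>z^*$ for some leaf $v$ of item $k$.

In a sequential program, all tables $z_v$ and the tables $g_v$ of nodes other than leaves take time $O(sc)$, since each sum only shifts a table. We examine a leaf of item $k$ through each node $v$ that uses it. If $v$ is a maximum, we scan $g_v$. If $v$ is a sum with other argument $u$, we minimize $d+d'$ subject to $g_v(d)+z_u(d')+p_k>z^*$. Both tables are nondecreasing, so two pointers moving in opposite directions do this in time $O(c)$. □

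For the knapsack problem, $\mathcal F=\{0,1\}^n$ has a sequential program of size $O(n)$. Theorem 4 then gives the bound $O(nc\log n)$ of [17].

## 6 The Limits of Overlapping Subproblems

The algorithms above branch on comparisons and subtract counts. We now show that the same values cannot be obtained cheaply by another recursion.

**Theorem 5** *For every $\varepsilon\in(0,1)$ there is a constant $C$ such that, for infinitely many $n$, some sequential 0-1 dynamic program with $n$ items and size $s\le n^C$ has the following property. Every recursion of maxima and sums that computes all the finite values $z_k^0$ for all nonnegative profits has at least $s\,n^{1-\varepsilon}$ nodes.*

**Comment:** The competing recursion may have several outputs and arbitrary real constants at its leaves. It need not be sequential or a 0-1 program.

### 6.1 The Construction

Fix an integer $r>11/\varepsilon$, and let $q$ be a prime that is sufficiently large in terms of $r$. Put

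$$N=q^r,\qquad h=4r+2,\qquad M=rh,\qquad T=q^2.$$

Let $\Omega=\mathbb F_q^M$, and let $V$ be a vector space over $\mathbb F_q$ of dimension $2(r+M(M+2)+1)$.

For $\gamma\in\mathbb F_{q^r}$, write $(1,\gamma,\dots,\gamma^{h-1})$ in coordinates over $\mathbb F_q$. Regard it as a linear form on $\Omega$, and let $H_\gamma$ be its kernel. By the Vandermonde determinant, any $h$ of these $N$ forms are linearly independent.

We identify a linear map $b:\Omega\to V$ with its graph, a set of $q^M$ points of $\Omega\times V$. In a sequence $b_1,b_2,\dots$ of linear maps, call $b_i$ *free* if the set

$$\{\omega\in\Omega: b_i(\omega)=b_j(\omega)\text{ for some }j<i\}\tag{6}$$

does not span $\Omega$.

**Lemma 2** *Put $R=N|V|^{M-1}$. There is a set $B$ of linear maps with $R/2\le|B|\le 2R$ such that every sequence of $T$ distinct members of $B$ has at least $T/(2M)$ free terms.*

**Proof:** Include each of the $|V|^M$ maps independently with probability $N/|V|$. By Chebyshev's inequality, the size bound holds with probability tending to $1$.

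A term that is not free is determined by a basis of $\Omega$ and, for each basis vector, an earlier term agreeing with it there. This leaves at most $(q^MT)^M=q^{M(M+2)}$ choices. The expected number of sequences of $T$ distinct members of $B$ with fewer than $T/(2M)$ free terms is therefore at most

$$2^T\,|V|^{T/2}\,q^{M(M+2)T}\,(N/|V|)^T=(2/q)^T,$$

which tends to $0$. □

Fix such a set $B$ and let $E=B\times\mathbb F_{q^r}$. For $e=(b,\gamma)\in E$, put $b_e=b$, and let $a_e\subset b_e$ be the graph of the restriction of $b$ to $H_\gamma$. There are $|V|^{M-1}$ linear maps on each hyperplane, so there are at most $R$ distinct sets $a_e$. Also $|E|=N|B|=q^{O(1)}$.

For each item $k=1,\dots,N$, independently choose a set $Z_k\subseteq\Omega\times V$, including each point independently with probability $q^{-M}$. Define

$$P(a)=\{k: Z_k\cap a\neq\emptyset\},\qquad Q(b)=\{k:Z_k\cap b=\emptyset\}.$$

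Since $a_e\subset b_e$, the sets $P(a_e)$ and $Q(b_e)$ are disjoint. Let the *gap* $G(e)$ consist of the items in neither of them. Thus $k\in G(e)$ when $Z_k$ meets $b_e$ but misses $a_e$.

**Lemma 3** *The sets $Z_k$ can be chosen so that*

*i) $\sum_{e\in E}|G(e)|\ge N|E|/4$;*

*ii) the gaps of any $q^4$ distinct elements of $E$ have fewer than $q^5$ items in common.*

**Proof:** We have $|a_e|=q^{M-1}$ and $|b_e|=q^M$. Hence the probability that $k\in G(e)$ tends to $1-\exp(-1)$, and it is at least $1/2$ for large $q$. Since the sum in i) never exceeds $N|E|$, statement i) holds with probability at least $1/3$.

Now fix $q^4=T^2$ elements of $E$ and an item $k$. We claim that $k$ lies in all their gaps with probability at most $N^{-2}$. Among the elements there are $T$ with the same map or $T$ with distinct maps.

*The same map $b$.* The set $Z_k$ must contain a point $(\omega,b(\omega))$ with $\omega$ outside $T$ given hyperplanes. The probability of this is at most the fraction of such $\omega$ in $\Omega$.

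For a uniformly random $\omega$, let $W$ count the given hyperplanes containing it. This is a sum of $T$ indicators, each of mean $1/q$, and any $h$ of them are independent. Expand $\mathbb E(W-q)^h$ in the centered indicators. A product has expectation zero if some indicator occurs only once. The other products fall into at most $h^h$ patterns of equal indices. A pattern with $j\le h/2$ distinct indices contributes at most $T^jq^{-j}=q^j$ in absolute value. Since $h$ is even,

$$\Pr[W=0]\le h^hq^{h/2}/q^h=h^hq^{-2r-1}\le N^{-2}.$$

*Distinct maps.* Write the elements as $e_i=(b_i,\gamma_i)$, for $i=1,\dots,T$, and consider a free term $b_i$. Condition on the part of $Z_k$ in $b_1\cup\dots\cup b_{i-1}$, which decides whether $k$ lies in the earlier gaps. The set (6) is contained in a hyperplane $H$, so the points $(\omega,b_i(\omega))$ with $\omega\notin H$ have not been revealed.

- If $H=H_{\gamma_i}$, no point of $b_i\setminus a_{e_i}$ has been revealed. The set $Z_k$ misses all these points with probability at least $(1-q^{-M})^{q^M}\ge1/4$.
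- If $H\ne H_{\gamma_i}$, at least $q^{M-1}-q^{M-2}\ge q^{M-1}/2$ points of $a_{e_i}$ have not been revealed. The set $Z_k$ contains one of them with probability at least $1-\exp(-1/(2q))\ge 1/(4q)$.

In both situations $k\notin G(e_i)$ with conditional probability at least $1/(4q)$. By Lemma 2, the probability that $k$ lies in all the gaps is at most

$$(1-1/(4q))^{T/(2M)}\le\exp(-q/(8M))\le N^{-2}.$$

This proves the claim. The items are independent, so ii) fails with probability at most $|E|^{q^4}N^{q^5}N^{-2q^5}$. This tends to $0$ because $|E|=q^{O(1)}$. □

We next add $q^2$ items, indexed by $\mathbb F_q^2$, to tell the solutions apart. Give each $e\in E$ a *signature* $\sigma_e$, the graph of its own polynomial over $\mathbb F_q$ of degree less than $\lfloor q/3\rfloor$. There are enough polynomials when $q$ is large. Each signature has $q$ items, and two distinct signatures share fewer than $q/3$.

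There are now $n=N+q^2\le2N$ items. Writing $p(S)$ for the profit of a set $S$, the program is

$$
\begin{aligned}
z_a&=p(P(a))&&\text{for each distinct set }a=a_e,\\
z_e&=z_{a_e}+p(\sigma_e)&&\text{for }e\in E,\\
z_b&=\max_{\gamma}z_{(b,\gamma)}+p(Q(b))&&\text{for }b\in B,\\
z_\rho&=\max_{b\in B}z_b.
\end{aligned}
$$

Adding the profits one at a time makes it sequential. It produces the disjoint unions $P(a_e)\cup\sigma_e\cup Q(b_e)$, so it is a 0-1 program. Its size is

$$s=O(RN+q|E|+N|B|)=O(q|E|),\tag{7}$$

which is polynomial in $n$. The solution belonging to $e$ avoids an item $k\le N$ exactly when $k\in G(e)$.

### 6.2 Proof of Theorem 5

Suppose that a recursion with $s'$ nodes computes the finite values $z_k^0$. We may replace all its constants by $0$: evaluate it at $\lambda p$, divide by $\lambda$, and let $\lambda$ tend to infinity. Next set $p_1=\dots=p_N=0$. For every $k\le N$ lying in some gap, a node $o_k$ now computes

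$$\max\{p(\sigma_e):k\in G(e)\}$$

for all nonnegative profits of the signature items. This has two consequences.

(a) *Every vector $\xi$ produced at $o_k$ is a subset of some $\sigma_e$ with $k\in G(e)$.* Unit profit vectors show that $\xi$ is binary. Taking $p=\xi$ then gives the inclusion.

(b) *If $k\in G(e)$, then $o_k$ produces $\sigma_e$.* Taking $p=\sigma_e$ shows that some produced set contains $\sigma_e$. By (a) that set has at most $q$ items.

Say that $e$ *owns* a node if all vectors produced there are subsets of $\sigma_e$ and one of them has at least $q/3$ items. A node has at most one owner. Direct the arcs of the recursion from arguments to the nodes that use them. We claim that

$$k\in G(e)\iff o_k\text{ is reachable from a node owned by }e.\tag{8}$$

Suppose that $o_k$ is reachable from such a node. Then $o_k$ produces a set containing at least $q/3$ items of $\sigma_e$. By (a), this set lies in some $\sigma_{e'}$ with $k\in G(e')$, and the bound on intersections forces $e'=e$.

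Conversely, let $k\in G(e)$ and take a derivation of $\sigma_e$ at $o_k$, which exists by (b). Walk down the derivation, following a larger part at each sum. Stop at the first node $v$ whose part $\xi$ has at most $2q/3$ items. Then both $\xi$ and $\sigma_e\setminus\xi$ have at least $q/3$ items. If $\xi'$ is any vector produced at $v$, then $(\sigma_e\setminus\xi)+\xi'$ is produced at $o_k$. By (a) it lies in a signature, which must be $\sigma_e$. Hence $e$ owns $v$, and (8) follows.

Add a source for each $e$, with arcs to the nodes that it owns. Add a sink for each $o_k$, with an arc from $o_k$. The resulting network has at most $3s'+N$ arcs. By (8), source $e$ reaches sink $k$ exactly when $k\in G(e)$.

We finish with Nechiporuk's argument [15]. Call an arc *narrow* if its tail is reached from fewer than $q^4$ sources and its head reaches fewer than $q^5$ sinks. Every path from a source to a sink contains a narrow arc. If some node of the path is reached from at least $q^4$ sources, the arc entering the first such node is narrow by Lemma 3 ii). Otherwise the last arc is narrow.

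A narrow arc lies on paths for fewer than $q^9$ pairs of a source and a sink. Lemma 3 i) therefore gives

$$3s'+N\ge\frac{N|E|}{4q^9}.$$

Since $|E|\ge N=q^r$ and $r>11$, the term $N$ is negligible. With (7) we obtain $s'=\Omega(s\,q^{r-10})$. Finally $n\le2q^r$ and $r\varepsilon>11$, so $s'\ge s\,n^{1-\varepsilon}$ for every sufficiently large prime $q$. □

## 7 Conclusion

Every 0-1 dynamic program admits exact tolerance analysis of its profits at $O(\sqrt n\log n)$ times the cost of one run. For sequential programs the factor is $O(\log n)$, and the same bounds cover the weights of an added capacity constraint. This answers the question of Pisinger and Saidi for problems given by such programs. The answer requires a method other than sharing subproblems: among recursions of maxima and sums, solving the problem again for each item is nearly optimal in the worst case.

We have not determined whether exact limits can be found in near-linear time for programs that are not sequential. Theorem 5 concerns recursions only and does not exclude this. Appendix B describes an obstacle to two further extensions.

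## Appendix A - Illustration of the Main Theorems

Let $p=(4,3,2)$ and consider the sequential program

$$z_u=\max\{p_1,p_2\},\qquad z_v=\max\{p_2,p_3\},\qquad z_\rho=\max\{z_u+p_3,\ z_v+p_1\}.$$

Its two branches take items 1 and 3 in opposite orders. The optimal solution is $\{1,2\}$, with $z^*=7$. The best contexts are $Y_u=\{3\}$, $Y_v=\{1\}$ and $Y_\rho=\emptyset$.

The seven candidates are $\{1,2\}$ three times, $\{1,3\}$ three times and $\{2,3\}$ once, with profits 7, 6 and 5. Item 1 lies in all of the four best candidates, so the search sends it to the other three. Item 2 lies in only three of the four and stays with them. We obtain $z_1^0=5$ and $z_2^0=6$, while the backward recursion gives $z_3^1=6$. By (4), the limits are $p_1\ge2$, $p_2\ge2$ and $p_3\le3$.

## Appendix B - Repeated Items and Pairs of Items

Given an acyclic digraph of size $m$ and vertex pairs $(u_1,v_1),\dots,(u_n,v_n)$, the *$n$-pairs reachability problem* asks for each $k$ whether $u_k$ reaches $v_k$. We know of no near-linear algorithm for it. The following reduction adapts those used for replacement paths [1, 19].

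**Proposition 1** *The $n$-pairs reachability problem reduces in time $O(m+n)$ to each of the following tasks:*

*i) finding all $z_k^0$ in a sequential recursion that may repeat items;*

*ii) finding, for each of $n$ given pairs of items, the optimum avoiding both items in a sequential 0-1 program.*

**Proof:** Place one chain carrying items $1,\dots,n$ before the digraph and another after it. Connect them so that a path takes items $1,\dots,i-1$ on the first chain, crosses the digraph from $u_i$ to some $v_j$, and takes items $j+1,\dots,n$ on the second chain. With unit profits its value is $n-1+i-j$, and it avoids $k$ exactly when $i\le k\le j$. Hence $z_k^0=n-1$ exactly when $u_k$ reaches $v_k$. This proves i). For ii), put new items $1',\dots,n'$ on the second chain and use the pairs $\{k,k'\}$. □

## References

[1] U. Agarwal and V. Ramachandran. Fine-grained complexity for sparse graphs. *Proc. STOC*, 2018.

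[2] W. Baur and V. Strassen. The complexity of partial derivatives. *Theoretical Computer Science* 22, 1983.

[3] A. Darwiche. On the tractable counting of theory models and its application to truth maintenance and belief revision. *Journal of Applied Non-Classical Logics* 11, 2001.

[4] A. Deza, F. Badilla and S. S. Dey. Mixed-integer program sensitivity analysis via branch-and-bound trees. arXiv:2611.04415, 2026.

[5] D. Eppstein. Finding the k shortest paths. *SIAM Journal on Computing* 28, 1998.

[6] T. Gagie, S. J. Puglisi and A. Turpin. Range quantile queries: another virtue of wavelet trees. *Proc. SPIRE*, 2009.

[7] T. Hadžić and J. N. Hooker. Postoptimality analysis for integer programming using binary decision diagrams. Technical report, Carnegie Mellon University, 2006.

[8] M. Hifi, H. Mhalla and S. Sadfi. Sensitivity of the optimum to perturbations of the profit or weight of an item in the binary knapsack problem. *Journal of Combinatorial Optimization* 10, 2005.

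[9] S. van Hoesel and A. Wagelmans. On the complexity of postoptimality analysis of 0/1 programs. *Discrete Applied Mathematics* 91, 1999.

[10] M. Jerrum and M. Snir. Some exact complexity results for straight-line computations over semirings. *Journal of the ACM* 29, 1982.

[11] S. Jukna. *Tropical Circuit Complexity: Limits of Pure Dynamic Programming*. Springer, 2023.

[12] S. Jukna and I. Sergeev. Complexity of linear Boolean operators. *Foundations and Trends in Theoretical Computer Science* 9, 2013.

[13] A. Kulikov, I. Mikhailin, A. Mokhov and V. Podolskii. Complexity of linear operators. arXiv:1812.11772, 2018.

[14] K. Malik, A. K. Mittal and S. K. Gupta. The k most vital arcs in the shortest path problem. *Operations Research Letters* 8, 1989.

[15] E. I. Nechiporuk. On a Boolean matrix. *Problemy Kibernetiki* 21, 1969.

[16] N. Nisan and A. Wigderson. Hardness vs randomness. *Journal of Computer and System Sciences* 49, 1994.

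[17] D. Pisinger and A. Saidi. Tolerance analysis for 0-1 knapsack problems. *European Journal of Operational Research* 258, 2017.

[18] A. Shih, G. Van den Broeck, P. Beame and A. Amarilli. Smoothing structured decomposable circuits. *Proc. NeurIPS*, 2019. arXiv:1906.00311.

[19] V. Vassilevska Williams and R. Williams. Subcubic equivalences between path, matrix, and triangle problems. *Journal of the ACM* 65, 2018.
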